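# Global Resolution of Symmetric Log-Concave Chance Constraints: Near-Minimax Sample Complexity and Rare Events

Claude

*Autonomous unpublished manuscript*

***Abstract*—** We minimize a convex function over a compact convex subset of $\mathbb R^n$ subject to $\mathbb P\{|\zeta^\top x|\le1\}\ge1-\epsilon$, where $\epsilon\le1/2$ and $\zeta$ has a symmetric log-concave density. For uniform densities, Zhang, Shanbhag, Lagoa, and Bardakci proved a complexity bound whose exponent in the inverse accuracy exceeds seven. We compute an exactly feasible point that is as good, up to a tolerance, as every point of risk at most $(1-\delta)\epsilon$. We assume that such points exist and that deterministic convex projections are exact. (i) For every unknown symmetric log-concave density, $\tilde O(n/(\epsilon\delta^2))$ samples and polynomially many operations and projections suffice. (ii) For $n\ge6$ and small $\delta$, this sample size is optimal up to logarithmic factors. (iii) If $\zeta$ is uniform on a convex body with known Minkowski functional and known inner and outer radii, the dependence on the risk level can be made polynomial in $\log(1/\epsilon)$, while the accuracy exponent remains two.

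## I. INTRODUCTION

A chance constraint limits the probability with which a decision may fail. We study

$$f^*(\epsilon)\triangleq\min_{x\in\mathcal X}\{f(x)\mid V(x)\le\epsilon\},\qquad V(x)\triangleq\mathbb P\{|\zeta^\top x|>1\},\tag{CCOPT}$$

where $f$ and $\mathcal X$ are convex and $\zeta$ has a symmetric log-concave density. The feasible set is then convex [2]–[4], but convexity is lost when the distribution is replaced by a sample. Earlier computational work falls into three groups. (i) *Sample-average approximation* [5] is statistically efficient but requires solving an integer program. (ii) *Convex restrictions* [6] are tractable but conservative. For small $\epsilon$, variants of the scenario approach reduce the number of samples needed for feasibility [7], [8]. (iii) *Methods that use the convexity of the feasible set* are closest to this paper. Anderson and Rademacher [9] test approximate membership in its polar, the floating body, with time and sample size polynomial in $n$, $1/\epsilon$, and the inverse accuracy. Bardakci et al. [10] obtain rates for minimizing $V$ when $\zeta$ is uniform on a known body. For the same distributions, Zhang et al. [1] treat (CCOPT) as a monotone inclusion. They reach mean squared residual $\tau$ with $O(\tau^{-(6a+1)})$ oracle calls, where $a>1$.

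**Gap.** We know of no polynomial-time method for (CCOPT) with near-optimal sample size. We also know of none that attains arbitrary accuracy for general symmetric convex bodies at a cost polynomial in $n$ and $\log(1/\epsilon)$.

We address both questions. Let $\mathcal X$ be compact, let $\epsilon\le1/2$, and suppose the problem is feasible at risk $(1-\delta)\epsilon$. We seek a feasible point whose value is at most $f^*((1-\delta)\epsilon)+\tau$. As in [1], projections are taken to be exact.

(I) For every symmetric log-concave density, accessed only through samples, a polynomial-time scheme succeeds with $\tilde O(n/(\epsilon\delta^2))$ samples (Theorem 1). The constants do not depend on the distribution or on $\mathcal X$. For $\epsilon<1/2$ and a known Slater margin, the exponent $6a+1$ of [1] drops to $2$, up to logarithms and with high probability (Corollary 1).

(II) For $n\ge6$ and small $\delta$, every sample-based method needs $\Omega(n/(\epsilon\delta^2\log(1/\delta)))$ samples (Theorem 2).

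(III) In the setting of [1], where $\zeta$ is uniform on a body with computable Minkowski functional, and given bounds on the radii, the cost is $\delta^{-2}$ times a polynomial in $n$, $\log(1/\epsilon)$, and the logarithms of the other parameters (Theorem 3).

Section II collects background, and Section III develops the geometry. Sections IV, V, and VI prove (I), (II), and (III).

## II. PRELIMINARIES

### A. Background

Let $\epsilon,\delta,\tau,\beta\in(0,1/2]$, where $\beta$ is the allowed failure probability. The symbols $c,C,\lesssim,\asymp$ refer to positive absolute constants, and $\tilde O$ hides logarithms. The Euclidean norm is $|\cdot|$, with unit ball $\mathbb B$.

**Assumption 1.** The vector $\zeta$ has an even log-concave density on $\mathbb R^n$. The set $\mathcal X$ is compact and convex, and $f:\mathcal X\to[0,1]$ is convex and continuous. Some $x\in\mathcal X$ satisfies $V(x)\le(1-\delta)\epsilon$.

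**Definition 1.** A *$(\delta,\tau)$-solution* is a point $x\in\mathcal X$ with $V(x)\le\epsilon$ and $f(x)\le f^*((1-\delta)\epsilon)+\tau$.

Put $D_v\triangleq\{x\in\mathcal X\mid f(x)\le v\}$. We count exact real operations and *projections*. A projection returns the nearest point, in a given inner product, of $D_v$ intersected with explicit linear and convex quadratic constraints, or reports that this set is empty. The constraints may involve auxiliary variables. These are deterministic convex programs that do not involve $V$.

Log-concavity is preserved by linear maps and by conditioning on convex sets. The tail $t\mapsto\mathbb P\{|\zeta^\top x|>t\}$ is log-concave on $[0,\infty)$. Marginal densities of $\zeta$ are nonincreasing along rays. Hence, for $t\ge1$ and every Borel set $E$ defined through at most two linear forms,

$$\mathbb P(tE)\le t^2\,\mathbb P(E),\qquad 1-V(tx)\ge\frac{1-V(x)}{t}.\tag{1}$$

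### B. Known results

**Lemma 1.**

(a) ([4]; see [1, Lemma 2].) For every even log-concave density, $1/(1-V)$ is convex.

(b) ([11], [12], applied to a class of VC dimension $O(n)$.) Let $\eta\in(0,1)$, and let $\hat V$ be the empirical version of $V$ from $m\ge C(n\log\frac1\epsilon+\log\frac1\beta)/(\epsilon\eta^2)$ samples. With probability at least $1-\beta$, we have $|\hat V-V|\le\eta\max\{V,\epsilon\}$ on $\mathbb R^n$.

(c) ([13].) Take $m\ge Cn$ samples from a log-concave density on $\mathbb R^n$. With probability at least $0.98$, the empirical second moment of every affine function is between $1/2$ and $3/2$ times its true value.

(d) ([14].) Every isotropic log-concave density on $\mathbb R^2$ is at most $Ce^{-c|w|}$. □

In [13], part (c) is proved for linear functions of an isotropic vector, with any fixed relative error. The affine version follows by whitening, since the whitened sample mean has expected squared norm $n/m$.

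Two obstacles remain.

(a) *Scale.* For small $\epsilon$, the relevant metric is determined by the tail of $\zeta$, and it changes with $x$.

(b) *Variance.* Smoothing the indicator with relative bandwidth $\delta$ inflates the variance of a stochastic gradient by $1/\delta$. The standard analysis then yields $\delta^{-3}$ samples.

## III. LOG-CONCAVE CAPS AND SLABS

This section shows that one metric serves for an entire convex set on which the risk is of order $\epsilon$. The statement is related in spirit to the cap estimates of Bárány and Larman [15]. For a random variable $B$ and an event $E$, write $\|B\|=(\mathbb EB^2)^{1/2}$ and $\|B\|_E=(\mathbb E[B^2\mid E])^{1/2}$. We begin with a weighted form of the standard small-ball inequality.

**Lemma 2.** There is an absolute constant $C_0$ such that, for affine functions $A,B$ of a log-concave vector with $\|A\|>0$, and for $t>0$,

$$\mathbb E[B^2\mathbf 1\{|A|\le t\}]\le C_0\,t\,\|B\|^2/\|A\|.$$

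*Proof.* We may assume $\|A\|=\|B\|=1$ and $t<1/4$. Write $A=a_0+a_1W_1$ and $B=b_0+b_1W_1+b_2W_2$, where $a_1\ge0$ and $W$ is isotropic and log-concave in $\mathbb R^2$. In degenerate cases, adjoin independent Gaussian coordinates. Since $B^2\le1+|W|^2$, Lemma 1(d) bounds the expectation by $C\int_Ie^{-c|w|}dw$, where $I=\{w\in\mathbb R: |a_0+a_1w|\le t\}$.

If $a_1\ge1/2$, then $I$ has length at most $4t$. If $0<a_1<1/2$, then $|a_0|\ge\sqrt3/2$, so $|w|\ge1/(2a_1)$ on $I$. The integral is then at most $(2t/a_1)e^{-c/(2a_1)}\lesssim t$. If $a_1=0$, then $I$ is empty. □

With $\kappa\triangleq1/(8C_0)$, it follows that under any log-concave law

$$\mathbb P\{|A|\le\kappa\|A\|\}\le\tfrac18,\qquad\text{and}\qquad\|A\|_E\asymp\|A\|\ \text{ if }\mathbb P(E)\ge\tfrac12.\tag{2}$$

For $z\in\mathbb R^n$ and a bandwidth $h>0$, let $\ell_z\triangleq\zeta^\top z-1$. Define the *cap*, the *slab*, and the *overshoot* by

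$$H_z\triangleq\{\ell_z>0\},\qquad S_z\triangleq\{0<\ell_z\le h\},\qquad s(z)\triangleq\|\ell_z\|_{H_z}.$$

By symmetry, $\mathbb P(H_z)=V(z)/2$.

**Definition 2.** A *shell* is a convex set on which $\epsilon/800\le V\le\min\{800\epsilon,\,799/800\}$.

**Lemma 3.** Let $Y$ be a shell and $z_0\in Y$. Put $\|\cdot\|_0=\|\cdot\|_{H_{z_0}}$ and $s=s(z_0)$. The following hold for all $z,z'\in Y$, all affine functions $B$ of $\zeta$, and all linear functions $U$ of $\zeta$.

(a) $\|B\|_{H_z}\asymp\|B\|_0$.

(b) $s(z)\asymp s\lesssim1$ and $\|\zeta^\top(z-z')\|_0\lesssim s$.

(c) If $h\le s$, then $\mathbb E[B^2\mathbf 1_{S_z}]\lesssim(\epsilon h/s)\|B\|_0^2$ and $\|U\|_{S_z}\gtrsim\|U\|_0$.

*Proof.* (a) As $y$ moves along the segment from $z_0$ to $z$, the indicator $\mathbf 1_{H_y}(\zeta)$ changes at most once for each $\zeta$. The distance $\mathbb P(H_y\triangle H_{y'})$ is therefore additive along the segment. It is also continuous, and its total is at most $800\epsilon$.

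Divide the segment into a bounded number of pieces, each of distance at most $\epsilon/3200$. Every cap has mass at least $\epsilon/1600$, so two consecutive caps share at least half the mass of each. By (2), the norms of $B$ on both caps are comparable to its norm on their intersection. Chaining proves (a).

(b) Log-concavity of the tail gives $\mathbb P\{\ell_z>t\mid H_z\}\le V(z)^t\le(799/800)^t$. Hence $s(z)\lesssim1$.

Let $y,y'$ be consecutive points of the chain, in either order. Put $q=1+4s(y)$ and

$$E=\{1<\zeta^\top y\le q,\ \ \zeta^\top y'>1+\kappa s(y')\}.$$

Markov's inequality and (2) give

$$\mathbb P(E)\ge\mathbb P(H_y\cap H_{y'})-\tfrac1{16}\mathbb P(H_y)-\tfrac18\mathbb P(H_{y'})\gtrsim\epsilon.$$

The sets $q^{-j}E$, $j\ge0$, are disjoint. Whenever $q^j\le1+\kappa s(y')$, the set $q^{-j}E$ lies in $H_{y'}$ and, by (1), has mass $\gtrsim\epsilon$. Since $\mathbb P(H_{y'})\lesssim\epsilon$, the number of such $j$ is bounded. This number is at least $\log(1+\kappa s(y'))/\log q\gtrsim s(y')/s(y)$. Thus $s(y')\lesssim s(y)$, and chaining gives $s(z)\asymp s$. The last assertion follows from (a), because $\zeta^\top(z-z')=\ell_z-\ell_{z'}$.

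(c) The first bound follows from Lemma 2 on $H_z$ with $A=\ell_z$, together with (a) and (b). In particular, $\mathbb P(S_z)\lesssim\epsilon h/s$.

For the second bound, let $U\ne0$ and $q=1+4s(z)$, and put

$$E=\{1<\zeta^\top z\le q,\ |U|>\kappa\|U\|_{H_z}\},\qquad E'=S_z\cap\{|U|>\kappa\|U\|_{H_z}/q\}.$$

As before, $\mathbb P(E)\gtrsim\epsilon$. The sets $(1+h)^jE'$ with $j\ge0$ and $(1+h)^j\le q$ cover $E$. There are $\lesssim s/h$ of them, and each has mass at most $q^2\mathbb P(E')$ by (1). Hence $\mathbb P(E')\gtrsim\epsilon h/s\gtrsim\mathbb P(S_z)$. Since $|U|\gtrsim\|U\|_0$ on $E'$, the claim follows. □

We will work with a smoothed risk and its transform,

$$\bar V(z)\triangleq\mathbb E\min\{1,(|\zeta^\top z|-1)_+/h\},\qquad\Psi\triangleq1/(1-\bar V).$$

If $\xi$ is independent of $\zeta$ and uniform on $[-h/2,h/2]$, then $1-\bar V(z)=\mathbb P\{|\zeta^\top z+\xi|\le1+h/2\}$. Lemma 1(a), applied to $(\zeta,\xi)$, shows that $\Psi$ is convex. Dominated convergence and symmetry give

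$$\nabla\bar V(z)=\frac{\nabla\Psi(z)}{\Psi(z)^2}=\frac2h\,\mathbb E[\zeta\mathbf 1_{S_z}],\qquad0\le V(z)-\bar V(z)\le2\mathbb P(S_z).\tag{3}$$

On a shell, $1\le\Psi\le800$.

## IV. A SEGMENT-SMOOTHED GRADIENT SCHEME

### A. Framework

Fix $c_0=10^{-11}$. We call a compact shell $Y$, with its point $z_0$ and bandwidth $h\le s$, *normalized* if

$$\operatorname{diam}Y\le1,\qquad\|\zeta^\top u\|_0\asymp s|u|\ \text{ for all }u,\qquad h\asymp\delta s,\qquad V-\bar V\le c_0\delta\epsilon\ \text{ on }Y.\tag{4}$$

Section IV-C arranges this by a linear change of coordinates. For an *anchor* $a\in Y$ and $u\in Y-a$, define

$$G(u,\zeta)\triangleq\omega(u,\zeta)\,\zeta,\qquad\omega(u,\zeta)\triangleq\frac1h\int_{1/2}^1\mathbf 1_{S_{a+\lambda u}}(\zeta)\,d\lambda.$$

The integral is the length of an interval, so $G$ costs $O(n)$ operations. We will bound its variance by a multiple of $1/|u|$, with only logarithmic dependence on the bandwidth.

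The iterates must therefore stay away from the anchor, which is a nonconvex requirement. We enforce it with a halfspace that contains the target. If a round of gradient steps finds no better point, its last iterate identifies a new such halfspace, twice as far from the anchor.

Smoothing by contraction toward a reference point resembles the kernels of Bubeck, Eldan, and Lee [16]. Step sizes that grow with the distance travelled appear in [17]. Using the gradient of the probability in place of that of its reciprocal appears in the early version of [10].

The parameters $\sigma$ and $c_1$ below are fixed in Lemma 4 and Proposition 1.

---

**Algorithm 1** Segment descent

**Require:** anchor $a\in Y$, gap parameter $0<\Delta\le800^2$, failure probability $p\in(0,1)$.

Set $\mu=\epsilon\Delta/(16\cdot800^2)$ and start a list containing $a$. Perform one run for each $R\in\{1,\frac12,\frac14,\dots\}$ with $R\ge c_1\Delta$ and each signed coordinate vector $e$. All runs read the same sample sequence.

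A run starts with $r=R/(2\sqrt n)$ and repeats the following round while $r\le R$.

1. Set $Q=\{u\in Y-a: |u|\le R,\ e^\top u\ge r\}$. End the run if $Q$ is empty.
2. Set $\theta=\frac p{60}\sqrt{r/R}$, $M=\lceil16n\sigma^2r/(\theta\mu^2)\rceil$, and $\gamma=4r^2/(M\mu)$.
3. Starting from $u_0=\Pi_Q[0]$, use the next $M$ samples to compute $u_{t+1}=\Pi_Q[u_t-\gamma G(u_t,\zeta_t)]$. Add every $a+u_t/2$ to the list.
4. Set $e\leftarrow u_M/|u_M|$ and $r\leftarrow2r$.

**Return** the list.

---

### B. Analysis of moments and descent

**Lemma 4.** On a normalized shell, $|\nabla\bar V|\lesssim\epsilon$. With $\sigma^2\triangleq C\epsilon\log(1/\delta)$, for every nonzero $u\in Y-a$ and every $w\in\mathbb R^n$,

$$\mathbb EG(u,\zeta)=\frac12\int_{1/2}^1\nabla\bar V(a+\lambda u)\,d\lambda,\qquad\mathbb E\big(w^\top G(u,\zeta)\big)^2\le\frac{\sigma^2|w|^2}{|u|}.$$

*Proof.* The formula for the mean follows from (3). Put $B=\zeta^\top w$ and $U=\zeta^\top u$. For $z\in Y$, Cauchy–Schwarz and Lemma 3(c) give

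$$\frac2h\,\mathbb E[|B|\mathbf 1_{S_z}]\le\frac2h\,\mathbb P(S_z)\|B\|_{S_z}\lesssim\frac{\epsilon\|B\|_0}{s}.\tag{5}$$

With (4), this bounds the gradient.

Next apply Lemma 2 to the law of $\zeta$ conditioned on $S_z$. Since $\|U\|_{S_z}\gtrsim s|u|$ and $|u|\le1$,

$$\begin{aligned}\mathbb E\frac{B^2\mathbf 1_{S_z}}{\max\{h,|U|\}}&=\int_h^\infty\mathbb E[B^2\mathbf 1_{S_z}\mathbf 1\{|U|\le t\}]\frac{dt}{t^2}\\&\lesssim\mathbb E[B^2\mathbf 1_{S_z}]\Big(\int_h^s\frac{dt}{ts|u|}+\frac1s\Big)\lesssim\frac{\epsilon h|w|^2\log(1/\delta)}{|u|}.\end{aligned}$$

The interval defining $\omega$ has length at most $\min\{1,h/|U|\}$, so $\omega\le1/\max\{h,|U|\}$. In $\mathbb E[\omega^2B^2]$, use this bound for one factor $\omega$ and the integral formula for the other. The last display then gives the claim. □

**Proposition 1.** Let $Y$ be a normalized shell, and let $a,x^*\in Y$ satisfy $\Psi(a)\le\Psi(x^*)+\epsilon\Delta$. Algorithm 1 uses $O(n\log(1/\delta)/(p\epsilon\Delta^2))$ samples. With probability at least $1-p$, its list contains a point $y$ with $\Psi(y)\le\Psi(x^*)+\frac78\epsilon\Delta$.

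*Proof.* Each round has $M\le1+960n\sigma^2\sqrt{rR}/(p\mu^2)$. Summing over the geometrically increasing values of $r$ gives the sample bound.

Call a point *good* if it satisfies the asserted inequality. Put $u^*=x^*-a$ and $\Psi^*=\Psi(x^*)$. We may assume that $a$ is not good. Since $|\nabla\Psi|\lesssim\epsilon$ on $Y$, we then have $|u^*|\ge c_1\Delta$ for an absolute constant $c_1$. Hence some run starts with $R/2<|u^*|\le R$ and $e^\top u^*\ge|u^*|/\sqrt n\ge r$. We follow this run.

*Drift.* Suppose $u\in Y-a$ is nonzero and $a+u/2$ is not good. For $\lambda\in[\frac12,1]$, convexity gives

$$\Psi(a+\lambda u)\ge2\lambda\Psi(a+u/2)-(2\lambda-1)\Psi(a)\ge\Psi^*+\tfrac34\epsilon\Delta,$$

while $\Psi(a+\lambda u^*)\le\Psi^*+\frac12\epsilon\Delta$. Thus $\nabla\Psi(a+\lambda u)^\top(u-u^*)\ge\epsilon\Delta/4$. By (3) and Lemma 4,

$$\mathbb EG(u,\zeta)^\top(u-u^*)\ge\mu.\tag{6}$$

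*One round.* Condition on the history at the start of a round in which $u^*\in Q$. Let $G_t=G(u_t,\zeta_t)$, and let $\bar G_t$ be its conditional mean given the past. Nonexpansiveness of the projection gives $|u_0-u^*|\le|u^*|$ and

$$|u_M-u^*|^2\le|u^*|^2-2\gamma\sum_{t<M}\bar G_t^\top(u_t-u^*)+Z_1+Z_2,$$

where

$$Z_1=\gamma^2\sum_{t<M}|G_t|^2,\qquad Z_2=2\gamma\sum_{t<M}(\bar G_t-G_t)^\top(u_t-u^*).$$

We have $|u_t|\ge r$, $|u_t-u^*|\le2R$, and $R^2\le4nr^2$. Lemma 4 and orthogonality of martingale increments yield

$$\mathbb EZ_1\le\frac{\gamma^2Mn\sigma^2}{r}\le\theta r^2,\qquad\mathbb EZ_2^2\le\frac{16\gamma^2M\sigma^2R^2}{r}\le64\theta r^4.$$

So $Z_1\le2r^2$ and $Z_2\le2r^2$, except with probability at most $17\theta$.

Suppose these bounds hold and the round lists no good point. Then (6) and $\gamma M\mu=4r^2$ give $|u_M-u^*|^2\le|u^*|^2-4r^2$. Expanding the square,

$$\frac{u_M^\top u^*}{|u_M|}\ge\frac{4r^2+|u_M|^2}{2|u_M|}\ge2r.\tag{7}$$

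Hence $u^*$ belongs to the set $Q$ of the next round.

*Conclusion.* The exceptional probabilities sum to at most $\frac{17p}{60}(1-2^{-1/2})^{-1}<p$. Outside these events, if no good point is ever listed, then (7) holds in the last round. There $2r>R\ge|u^*|$, a contradiction. □

### C. Complexity guarantees

To find a shell, we use the empirical conditional value-at-risk restriction (cf. [6]). Draw $m=\lceil Cn\log(1/\epsilon)/\epsilon\rceil$ samples and define the polyhedra

$$\mathcal C_\alpha\triangleq\Big\{y\ \Big|\ \frac1m\sum_{i=1}^m(|\zeta_i^\top y|-t)_+\le\alpha(1-t)\ \text{ for some }t\in[0,1]\Big\}.$$

**Lemma 5.** (a) With probability at least $0.99$, we have $V\le\epsilon/2$ on $\mathcal C_{\epsilon/8}$ and $V\le\min\{134\epsilon,399/400\}$ on $\mathcal C_{100\epsilon}$.

(b) If $0<\alpha\le1/2$ and $y$ is a fixed point with $V(y)\le\alpha$, then $y\in\mathcal C_{100\alpha}$ with probability at least $0.96$.

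*Proof.* (a) Let $\tilde V$ be the empirical risk of this sample. Lemma 1(b) with $\eta=1/4$ gives $V\le\frac43\tilde V+\epsilon/4$ everywhere. Since $\tilde V\le\alpha$ on $\mathcal C_\alpha$, the two bounds proportional to $\epsilon$ follow. On $\mathcal C_{100\epsilon}$, the sample mean of $|\zeta_i^\top y|$ is at most $50$. Hence $\tilde V(y/200)\le1/4$ and $V(y/200)\le1/2$. Now (1) gives $1-V(y)\ge1/400$.

(b) The case $y=0$ is trivial. Since $\mathcal C_{100\alpha}$ is convex and contains $0$, we may enlarge $y$ until $V(y)=\alpha$. Choose $t\in[0,1)$ with $\mathbb P\{|\zeta^\top y|>t\}=2\alpha$. By log-concavity, the tail at $t+w(1-t)$ is at most $2\alpha2^{-w}$ for $w\ge1$. Therefore

$$\mathbb E(|\zeta^\top y|-t)_+\le(2+1/\log2)\,\alpha(1-t)<4\alpha(1-t).$$

Markov's inequality completes the proof. □

From now on, $\hat V$ is the empirical risk of a separate *validation sample*. By Lemma 1(b), $O((n\log\frac1\epsilon+\log\frac1\beta)/(\epsilon\delta^2))$ points ensure that, with probability at least $1-\beta/2$,

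$$|\hat V-V|\le c_0\delta\max\{V,\epsilon\}\quad\text{on }\mathbb R^n.\tag{8}$$

**Proposition 2.** Fix a validation sample satisfying (8), and fix $v$. There is a procedure, called a *trial*, that uses $O(n\log(1/(\epsilon\delta))/(\epsilon\delta^2))$ new samples and returns a point of $D_v$ or nothing. If some $x^*\in D_v$ has $V(x^*)\le(1-\delta)\epsilon$, then with probability at least $1/2$ the trial returns a point with $V\le(1-\delta/2)\epsilon$.

*Proof.* The trial has three steps, which use independent samples. It returns nothing if a step is undefined.

*Step 1: localization.* If $D_v\cap\mathcal C_{\epsilon/8}$ is nonempty, return one of its points. Otherwise put $Y=D_v\cap\mathcal C_{100\epsilon}$ and pick $z_0\in Y$.

If $\min_{D_v}V\le\epsilon/800$, Lemma 5 shows that this step returns a point with $V\le\epsilon/2$ with probability at least $0.95$. If not, then with probability at least $0.95$ either it returns such a point or $Y$ is a shell containing $x^*$. It remains to treat the last case.

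*Step 2: normalization.* Draw $\lceil Cn/\epsilon\rceil$ samples and keep those in $H_{z_0}$. With probability at least $0.99$, enough are kept for Lemma 1(c). Given their number, they are independent draws from the cap. So, with probability at least $0.97$, their root mean square $\|\cdot\|_{\rm emp}$ is comparable to $\|\cdot\|_0$ on all affine functions.

Put $\hat s=\|\ell_{z_0}\|_{\rm emp}$ and $h=c\delta\hat s$. Change coordinates linearly in $x$, and dually in $\zeta$, so that $|u|=c\|\zeta^\top u\|_{\rm emp}/\hat s$. For a sufficiently small absolute $c$, Lemma 3 and (3) give (4).

*Step 3: descent.* Let $\Delta_j=800^2(15/16)^j$, and let $J$ be the first index with $\Delta_J\le\delta/4$. Put $a_0=z_0$. For $j<J$, call Algorithm 1 on fresh samples with parameters $a_j$, $\Delta_j$, and $p_j=\Delta_J/(100\Delta_j)$. Let $a_{j+1}$ minimize $\hat V$ over the resulting list. Return $a_J$.

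We claim that $\Psi(a_j)\le\Psi(x^*)+\epsilon\Delta_j$ for all $j\le J$, except with probability $\sum_jp_j\le0.15$. For $j=0$, this follows from $\Psi-1=\bar V\Psi\le800^2\epsilon$. By (4) and (8), $|\hat V-\bar V|\le801c_0\delta\epsilon$ on $Y$. Selecting by $\hat V$ therefore loses at most $800^2\cdot1602c_0\delta\epsilon\le\epsilon\Delta_j/16$ in $\Psi$. Proposition 1 completes the induction.

The map $t\mapsto1/(1-t)$ has slope at least one, so

$$V(a_J)\le\bar V(x^*)+\epsilon\Delta_J+c_0\delta\epsilon\le(1-\delta/2)\epsilon.$$

The total failure probability is below $1/2$. The sample bound follows from $\sum_{j<J}1/(p_j\Delta_j^2)\lesssim\delta^{-2}$. □

**Theorem 1.** Suppose Assumption 1 holds, and let $k=\lceil\log_2(1/\tau)\rceil$. There is an algorithm that returns a $(\delta,\tau)$-solution with probability at least $1-\beta$, using

$$N\le C\,\frac{n}{\epsilon\delta^2}\,\log\frac1{\epsilon\delta}\,\log\frac k\beta$$

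independent samples and no other information about $\zeta$. Its number of operations and projections is polynomial in $n$, $1/\epsilon$, $1/\delta$, $k$, and $\log(1/\beta)$.

*Proof.* Draw the validation sample and $\lceil\log_2(2(k+1)/\beta)\rceil$ independent batches, each large enough for one trial. To *test* a value $v$, run a trial on each batch and accept any returned point with $\hat V\le(1-\delta/4)\epsilon$. Under (8), every accepted point is feasible, and every returned point with $V\le(1-\delta/2)\epsilon$ is accepted.

Test $v=1$, and then perform $k$ bisection steps on $[0,1]$, moving down after an acceptance. Use the same batches for all tests. Output the accepted point with least objective value.

Put $v^*=f^*((1-\delta)\epsilon)$. Consider the ideal bisection that accepts exactly when $v\ge v^*$. Its $k+1$ test values are deterministic. By Proposition 2 and a union bound, with probability at least $1-\beta$, (8) holds and our test accepts at each of these values that is at least $v^*$.

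On this event, the actual bisection can leave the ideal path only by accepting some $v<v^*$. In that case it has found a feasible point with $f<v^*$. If it never leaves the path, it finds one with $f\le v^*+2^{-k}$. Finally, each call of Algorithm 1 has $O(n\log(1/\delta))$ runs, so the total work is polynomial. □

To compare with [1], let $g=1/(1-V)-1/(1-\epsilon)$. Let $T$ be the monotone saddle operator of $\mathcal L(x,\lambda)=f(x)+\lambda g(x)$ on $\mathcal X\times\mathbb R_+$. The residual used in [1] is $T_\alpha=(I-(I+\alpha T)^{-1})/\alpha$.

**Corollary 1.** Let $\zeta$, $\mathcal X$, and $f$ be as in Assumption 1. Suppose some $x\in\mathcal X$ has $V(x)\le(1-\rho)\epsilon$ for a known $\rho\in(0,1]$. Each of the following holds with probability at least $1-\beta$.

(a) $\tilde O(n/(\epsilon\rho^2\tau^2))$ samples yield a feasible $\hat x$ with $f(\hat x)\le f^*(\epsilon)+2\tau$.

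(b) For a fixed instance with $\epsilon<1/2$ and fixed $\alpha>0$, $\tilde O(\tau^{-2})$ samples yield $(\hat x,\hat\lambda)$ with $|T_\alpha(\hat x,\hat\lambda)|^2=O(\tau)$.

*Proof.* (a) Take $\delta=\rho\tau/4$. Mix an optimizer with the Slater point, giving the latter weight $\tau$. The slope of $1/(1-t)$ on $[0,1/2]$ lies in $[1,4]$. Hence the mixture has $g\le-\tau\rho\epsilon$ and risk at most $(1-\delta)\epsilon$. Thus $f^*((1-\delta)\epsilon)\le f^*(\epsilon)+\tau$, and Theorem 1 applies.

(b) The function $\nu(b)=\min_{\mathcal X}\{f\mid g\le b\}$ is convex and nonincreasing. Choose $b_0>0$ so that all levels $|b|\le b_0$ correspond to risks in $[(1-\rho/2)\epsilon,1/2]$. Apply (a), with margin $\rho/2$, on a grid of $[-b_0,b_0]$ of mesh at most $\tau$ that contains $0$ and $\pm b_0$. Use the same samples throughout, and divide $\beta$ by the grid size. This gives values $\hat\nu(b)\in[\nu(b),\nu(b)+2\tau]$ and, at $b=0$, a feasible point $\hat x$.

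Let $\hat\lambda\ge0$ be least such that $\hat\nu(b)+\hat\lambda b\ge\hat\nu(0)-2\tau$ on the grid. An exact Lagrange multiplier satisfies these inequalities, so $\hat\lambda$ exists and is $O(1)$. By monotonicity, $\nu(b)+\hat\lambda b\ge\nu(0)-O(\tau)$ on $[-b_0,b_0]$. Convexity extends this bound to the bounded range of $g$ on $\mathcal X$.

Consequently, $\mathcal L(\hat x,\lambda)-\mathcal L(x,\hat\lambda)\le O(\tau)$ uniformly over $x\in\mathcal X$ and $\lambda\ge0$. At $(x,\lambda)=(I+\alpha T)^{-1}(\hat x,\hat\lambda)$, the two subgradient inequalities bound the left side below by $\alpha|T_\alpha(\hat x,\hat\lambda)|^2$. □

## V. A LOWER BOUND

**Theorem 2.** There are absolute constants $c,\delta_0>0$ with the following property. For $n\ge6$, $\epsilon\le1/2$, and $\delta\le\delta_0$, there is a compact convex $\mathcal X$ such that any sample-based algorithm which finds a feasible point with probability at least $2/3$, for every density satisfying Assumption 1, needs

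$$N\ge\frac{c\,n}{\epsilon\delta^2\log(1/\delta)}$$

samples in the worst case.

*Proof.* Put $L=\log(1/\delta)$, $r=\epsilon/\sqrt{512L}$, and $\chi=512\delta\epsilon/r^2$. For small $\delta_0$, we have $\chi\epsilon=512^2\delta L\le1$.

Under $\mathbb P_0$, let $\zeta=(W,Z)$, where $W$ is uniform on $[-1,1]$ and $Z$ is an independent standard Gaussian vector in $\mathbb R^{n-1}$. All expectations below are under $\mathbb P_0$. For $|\theta|=r$ and $b\in[1-3\epsilon/2,\,1-\epsilon/2]$, define

$$d\mathbb P_\theta=m^{-1}e^{-\psi_\theta}\,d\mathbb P_0,\qquad\psi_\theta=\chi(|W+\theta^\top Z|-b)_+.$$

These densities are even and log-concave, and the normalizer $m\le1$ does not depend on $\theta$. Take $\mathcal X=\{(1,u)/b:|u|\le r\}$. With $A=\theta^\top Z$ and $U=u^\top Z$, symmetry shows that the risk is

$$V_\theta(u)=\frac1m\,\mathbb E\int_{-1}^1\mathbf 1\{w>b-U\}\,e^{-\chi(|w+A|-b)_+}\,dw.\tag{9}$$

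The event $E=\{|A|\le\epsilon/8,\ |U|\le\epsilon/8\}$ is symmetric in $Z$, and $\mathbb P_0(E^c)\le4\delta^4$.

*Choice of $b$.* Given $Z$, the function $\psi_\theta$ is at most $\chi(2\epsilon+|A|)$, and it is nonzero with probability at most $2\epsilon+|A|$. Hence $1-m\le\mathbb E\psi_\theta\lesssim\epsilon\delta L$. Also $\mathbb P_0\{|W+A|>b\}=1-b+O(\epsilon\delta^2)$. It follows that $V_\theta(\theta)=1-b+O(\epsilon\delta L)$. By continuity and rotational invariance, one value of $b$ gives $V_\theta(\theta)=(1-\delta)\epsilon$ for all $\theta$. Fix it. Assumption 1 then holds, say with $f=0$.

*Feasible points identify $\theta$.* Let $X=A-U$. The inner integral in (9), minus its value at $u=\theta$, is at most $|X|$ in absolute value. On $E$, this difference equals

$$\int_X^0e^{-\chi y_+}\,dy\ \ge\ -X+\tfrac14\chi X_+^2.$$

Symmetry and Cauchy–Schwarz give

$$\mathbb E[X\mathbf 1_E]=0,\qquad\mathbb E[X_+^2\mathbf 1_E]\ge\tfrac14|u-\theta|^2,\qquad\mathbb E[|X|\mathbf 1_{E^c}]\le\epsilon\delta^2.$$

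If $|u-\theta|\ge r/4$, then

$$m\big(V_\theta(u)-V_\theta(\theta)\big)\ge\chi r^2/256-\epsilon\delta^2>\delta\epsilon.$$

Thus every feasible $u$ satisfies $|u-\theta|<r/4$.

*Information bound.* Let $A'=\theta'^\top Z$, and recall that $m\ge1/2$ for small $\delta_0$. Bounding the relative entropy by its symmetrized version gives

$$\begin{aligned}\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta'})&\le2\,\mathbb E(\psi_\theta-\psi_{\theta'})^2\\&\le2\chi^2\,\mathbb E[(A-A')^2(2\epsilon+|A|+|A'|)]\lesssim\chi^2r^2\epsilon\lesssim\epsilon\delta^2L.\end{aligned}$$

By comparison of surface areas, a maximal $r/2$-separated subset of the sphere $|\theta|=r$ has at least $2^{n-2}$ elements. A feasible output identifies $\theta$ within this subset. Fano's inequality therefore requires

$$\frac23\le\frac{CN\epsilon\delta^2L+\log2}{(n-2)\log2},$$

which proves the claim for $n\ge6$. □

## VI. RARE EVENTS VIA THE MINKOWSKI FUNCTIONAL

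Theorem 2 concerns methods that see only samples. The scheme of [1] evaluates the Minkowski functional $\|w\|_{\mathcal K}=\inf\{t>0\mid w/t\in\mathcal K\}$. With this access, Lemma 3 gives an exponentially better dependence on the risk level.

We use three standard algorithms for a convex body given by a membership oracle, a known inner ball of radius $r$, and an outer radius $\Gamma$. Linear optimization to accuracy $\eta$ [18] and uniform sampling to total variation error $\eta$ [19] each cost $\operatorname{poly}(n,\log\frac\Gamma{r\eta})$. Estimating the volume to relative error $\eta$, with failure probability $p$, costs $\eta^{-2}\operatorname{poly}(n,\log\frac\Gamma{r\eta p})$ [20]. In particular, samples of $\zeta$ can be simulated, so Corollary 1(b) also bounds the number of evaluations of $\|\cdot\|_{\mathcal K}$.

**Theorem 3.** Suppose Assumption 1 holds and $\zeta$ is uniform on a symmetric convex body $\mathcal K$. Suppose $\mathbb B\subseteq\mathcal K\subseteq\Gamma\mathbb B$ and $\mathcal X\subseteq\Gamma\mathbb B$ for a known $\Gamma$. A $(\delta,\tau)$-solution can be computed with probability at least $1-\beta$ using

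$$\delta^{-2}\operatorname{poly}\Big(n,\ \log\frac{\Gamma}{\epsilon\delta\tau\beta}\Big)$$

evaluations of $\|\cdot\|_{\mathcal K}$, operations, and projections.

*Proof.* Put $h=\delta\epsilon/8$ and $F=\{V\le(1-3\delta/4)\epsilon\}$. By (1) and $|\zeta|\le\Gamma$, the function $V$ is $\Gamma$-Lipschitz and $0\le V-\bar V\le h$.

*Risk estimates.* Let $|x|\le2\Gamma$ and $q=\max_{w\in\mathcal K}w^\top x$. For $q>1$, the body $\mathcal K/q$ contains no violating point, so in all cases $V(x)\le n(q-1)_+$. Linear optimization therefore either certifies $V(x)\le\delta\epsilon/16$ or finds $w\in\mathcal K$ with $w^\top x\ge1+\delta\epsilon/(32n)$.

In the second case, choose $t$ with $tw^\top x=1+\delta\epsilon/(64n)$. Since $tw+(1-t)\mathbb B\subseteq\mathcal K$, a ball of radius $c\delta\epsilon/(n\Gamma)$ about $tw$ lies in $\mathcal K\cap S_x$. We can thus sample the slab and estimate the volumes of the cap and of $\mathcal K$. In either case we obtain, within the stated cost, an estimate satisfying $|\hat V(x)-V(x)|\le\frac\delta{16}\max\{V(x),\epsilon\}$.

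*Cuts.* Suppose $(1-\delta/2)\epsilon\le V(z)\le3\epsilon/2$. The density of $\zeta^\top z$ is at most $1/2$ on $[1,\infty)$, so

$$\tfrac38V(z)\le\mathbb P\{0<\ell_z\le2s(z)\}\le s(z).$$

In particular, $h\le s(z)$. Let $d=\mathbb E[\zeta\mid S_z]$, and let $\hat d$ be the mean of $\lceil n/(p\eta^2)\rceil$ independent slab samples. Apply Markov's inequality in the metric $\mathbb E[\zeta\zeta^\top\mid S_z]^{-1}$. With probability at least $1-p$,

$$|(\hat d-d)^\top u|\le\eta\|\zeta^\top u\|_{S_z}\quad\text{for all }u.$$

For $y\in F$, let $y'$ be the first point of $F$ on the segment from $z$ to $y$, and put $u=y'-z$. By Lemma 1(a), the segment $[z,y']$ is a shell. We have $\bar V(z)-\bar V(y')\ge\delta\epsilon/8$, so convexity of $\Psi$ gives $\nabla\bar V(z)^\top u\le-c\delta\epsilon$. Inequality (5) uses only Lemma 3(c), and hence holds on this shell with $z_0=z$. Together with (3) and Lemma 3(b), it yields

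$$\tfrac2h\,\mathbb P(S_z)\,\hat d^\top u\le-c\delta\epsilon+C\eta\epsilon.$$

Taking $\eta$ to be a small absolute multiple of $\delta$, we obtain $\hat d^\top y<\hat d^\top z$ for all $y\in F$.

*Testing a value $v$.* Reject if $D_v$ is empty. Otherwise put $r=\delta\epsilon/(8\Gamma)$ and run the ellipsoid method [18] from $2\Gamma\mathbb B$. At a center $x$, proceed as follows.

1. If $\operatorname{dist}(x,D_v)>r$, cut with $x-\Pi_{D_v}[x]$.
2. Otherwise, if $\hat V(x)\le(1-3\delta/8)\epsilon$, accept $\Pi_{D_v}[x]$. Its risk is at most $(1-5\delta/16)\epsilon+\Gamma r\le\epsilon$.
3. Otherwise $V(x)\ge(1-\delta/2)\epsilon$. If $\hat V(x)\le1.4\epsilon$, take $z=x$. If not, bisect $[0,x]$ until a point $z$ has $\hat V(z)\in[1.1\epsilon,1.4\epsilon]$. This takes $O(\log(\Gamma/\epsilon))$ steps, because $V$ is Lipschitz and the true risks at the two ends always differ by at least $0.2\epsilon$. Cut with $\hat d$. Since $\hat d^\top z>0$, we have $\hat d^\top z\le\hat d^\top x$, so the cut retains $F$.

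If $x^*\in D_v$ has $V(x^*)\le(1-\delta)\epsilon$, then $x^*+r\mathbb B$ lies in $F$ and survives every cut. A point is therefore accepted within $M=O(n^2\log(\Gamma/r))$ iterations. Reject after $M$ iterations.

Take $p=1/(2M)$, so that all cuts of a run are valid with probability at least $1/2$. Repeat each test independently $O(\log(k/\beta))$ times, and bisect on $v$ as in Theorem 1. Make the volume failure probabilities and total variation errors sum to at most $\beta/2$, which costs only logarithmic factors. The result follows. □

## VII. CONCLUDING REMARKS

For one two-sided linear chance constraint with symmetric log-concave data, $n\ge6$, $\epsilon\le1/2$, and small $\delta$, the minimax sample size is $n/(\epsilon\delta^2)$ up to logarithms. Polynomially many operations and convex projections attain it. For uniform densities, access to the Minkowski functional makes the dependence on $1/\epsilon$ polylogarithmic. By symmetry, these results also cover a one-sided constraint at risk $\epsilon/2$. The absolute constants are large, and we have not analyzed finite precision. The remaining logarithmic gap and the case of joint constraints are not settled here.
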